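# NEWTON'S METHOD UNDER ω-CONDITIONED SECOND DERIVATIVE AND THE SMOOTHNESS OF THE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method on a real Banach space when the normalized second derivative is bounded by $\omega(\|x-x_0\|)$ on a ball about the starting point $x_0$, with $\omega$ continuous. For nonincreasing $\omega$ the convergence threshold turns out to be governed by the 2-smoothness constant $s$ of the space. If $s$ is finite and the ball is large enough, the decisive quantity is $\int_0^\eta\omega(sr)\,dr$, where $\eta$ bounds the first step. Below one absolute constant the method converges quadratically. Above another, some operator obeying the bound in the Lipschitz sense has no zero. If $s=\infty$, as for $C[a,b]$ and for $L^p[a,b]$ with $1\le p<2$, the second derivative satisfies a maximum principle. In that case we obtain, for every continuous $\omega$, monotone or not, a necessary and sufficient criterion for convergence on the whole class, with attained error bounds.

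2020 *Mathematics Subject Classification*: 65J15, 47J25, 46B20, 46G05.

*Key words and phrases*: Newton's method, ω-conditioned derivative, semilocal convergence, 2-smooth Banach space, martingale type, maximum principle.

## 1. Introduction

This paper deals with the approximate solution of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open ball $\mathcal D=U(x_0,R)$, $0<R\le\infty$, of a real Banach space $\mathcal X\neq\{0\}$ into a Banach space $\mathcal Y$. A semilocal theorem for Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{1.2}$$

predicts convergence from a bound $\eta$ on the first step and from information on $F''$. In Kantorovich's theorem [12], $F'(x_0)^{-1}F''$ is bounded by a constant $K$, and the criterion is $2K\eta\le1$.

Ezquerro and Hernández [9] replaced the constant by a monotone function of $\|x\|$. Argyros and Hilout [1] then introduced the centered, affine invariant condition

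$$\|F'(x_0)^{-1}F''(x)\|\le\omega(\|x-x_0\|)\qquad(x\in\mathcal D), \tag{1.3}$$

with $\omega$ continuous and either nondecreasing or nonincreasing.

The nondecreasing case is covered by the majorant principle [12], [16], [17]. The exact criterion is that $\eta-t+\int_0^t(t-r)\omega(r)\,dr$ has a zero in $[0,R)$. The worst equation is one-dimensional, and the space plays no role.

The nonincreasing case was proposed for Hammerstein equations in $C[a,b]$. Here [1, Remark 2.7] obtains quadratic convergence from the condition $2\omega(0)\eta\le1$, which takes no advantage of the decay of $\omega$. Theorems based on a modulus of continuity of $F'$, such as [8], can use the decay, and monotonicity has been removed from the local theory [11]. These results also read the same in every Banach space.

We show that the value of the decay depends on the space. Let $s=s(\mathcal X)\in[1,\infty]$ be the infimum of the numbers $s$ for which some equivalent norm $|\cdot|$ satisfies

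$$\|x\|\le|x|,\qquad |x+y|^2+|x-y|^2\le2|x|^2+2s^2\|y\|^2\qquad(x,y\in\mathcal X), \tag{1.4}$$

with $\inf\emptyset=\infty$. This constant equals $1$ for Hilbert spaces, has order $\sqrt{\log n}$ for $\mathbb R^n$ with the max norm, and is infinite for $C[a,b]$. Our main results are the following.

1. Let $\omega$ be nonincreasing, $s<\infty$ and $R>(s+2)\eta$. Then, up to absolute constants, Kantorovich's number $K\eta$ is to be replaced by $\int_0^\eta\omega(sr)\,dr$. Thus the space compresses the profile $\omega$ by the factor $s$ (Theorem 2.6, Corollary 2.7(a)).
2. Let $R<\infty$, and let $\omega$ be nonincreasing, nonconstant and Lipschitz, with infimum $m\ge1/R$. Then the threshold for $\eta$ falls short of $1/(2m)$ by an amount of exact order $1/s$ (Corollary 2.7(b)).
3. If $s=\infty$, the exact criterion for every continuous $\omega$ is the majorant criterion for the largest nondecreasing *minorant* of $\omega$. This holds in no space with $s<\infty$ (Theorem 2.9).
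4. In a non-Asplund space such as $C[a,b]$, Kantorovich's bound on $F''$ need only be assumed on a sphere (Theorem 2.10).

In the first three statements, (1.3) is taken in the Lipschitz form $(\mathcal H_2)$ below. The counterexamples can be chosen of class $C^2$ if $\dim\mathcal X<\infty$ or $s=\infty$. For finite $s$ our two absolute constants are far apart, so there we determine orders of magnitude only.

Kurzweil [13] and Bonic and Frampton [2] found that the values of smooth functions on certain spaces obey a maximum principle; see also [6]. Fabian, Whitfield and Zizler [10] proved that a bump function with Lipschitz derivative exists exactly when $s<\infty$. Our main new tool, Theorem 2.4, is a weighted quantitative counterpart for derivatives, with the right dependence on $s$. Its proof uses Pisier's martingale description of $s$ [15] and Burkholder's good-$\lambda$ method [3].

Section 2 contains the convergence analysis. Section 3 treats the classical spaces and the Hammerstein equation of [1].

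## 2. Semilocal convergence analysis of Newton's method

Let $\eta>0$, and let $\omega:[0,R)\to[0,\infty)$ be continuous. We call a Fréchet differentiable operator $F:\mathcal D\to\mathcal Y$ *admissible* if

$(\mathcal H_1)$ $\quad F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;

$(\mathcal H_2)$ $\quad\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\|y-x\|\max\limits_{z\in[x,y]}\omega(\|z-x_0\|)$ for all $x,y\in\mathcal D$.

For twice differentiable $F$, condition $(\mathcal H_2)$ is equivalent to (1.3). By subdividing $[x,y]$, its right side may be replaced by the arc length integral of $\omega(\|z-x_0\|)$ over $[x,y]$.

The *threshold* $\eta^\star(\mathcal X,\omega)$ is the supremum of those $\eta$ for which (1.2) is well defined and converges to a zero of $F$ for every admissible $F$. In the proofs of this section we move $x_0$ to $0$ and replace $F$ by $F'(x_0)^{-1}F$, so that $F'(0)=I$.

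A *dyadic martingale* is a sequence $M_k=\sum_{i\le k}\zeta_iv_i$, $0\le k\le n$. Here the $\zeta_i$ are independent symmetric signs, and the vector $v_i$ is a function of $\zeta_1,\dots,\zeta_{i-1}$. We write

$$M^*=\max_k\|M_k\|,\qquad Q^2=\sum_i\|v_i\|^2.$$

A real function $g$ on a convex set is *$L$-semiconvex* if

$$g(z+v)+g(z-v)-2g(z)\ge-L\|v\|^2$$

whenever $z\pm v$ lie in the set. We put $s(\{0\})=0$ and $1/\infty=0$.

Three lemmas prepare the main estimate. The first is essentially due to Pisier [15].

**LEMMA 2.1.** *The number $s(\mathcal X)$ is the least $s$ such that*

$$\mathbb E\|M_n\|^2\le s^2\,\mathbb EQ^2 \tag{2.1}$$

*for all dyadic martingales in $\mathcal X$. If it is finite, then (1.4) holds with $s=s(\mathcal X)$ for some norm. If $s(\mathcal X)\ge14$, every closed subspace $Z$ of codimension at most $3$ satisfies $s(Z)\ge s(\mathcal X)/16$.*

*Proof.* Applying (1.4) at each step gives (2.1). Conversely, assume (2.1) and set

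$$N(x)=\sup_M\mathbb E\big(\|x+M_n\|^2-s^2Q^2\big).$$

Then $N$ is convex, even and 2-homogeneous, with $N(0)=0$ and $N(x)\ge\|x\|^2$. Martingales with first step $\pm y$ give

$$N(x)\ge\tfrac12\big(N(x+y)+N(x-y)\big)-s^2\|y\|^2.$$

In particular $N(y)\le s^2\|y\|^2$. So $\sqrt N$ is an equivalent norm satisfying (1.4).

Let $Z=\ker\xi$ with $\|\xi\|=1$, and choose $e$ with $\xi(e)=1$ and $\|e\|$ arbitrarily close to $1$. The splitting $M_n=(M_n-\xi(M_n)e)+\xi(M_n)e$ yields $s(\mathcal X)\le2s(Z)+1$. In codimension at most $3$ we get $s(\mathcal X)\le8s(Z)+7$, which proves the last assertion. ∎

**LEMMA 2.2.** *Let $\mathcal K$ be a nonempty closed convex set of diameter at most $D<\infty$ in a Banach space $Z\ne\{0\}$. If $g$ is bounded above and $L$-semiconvex on $\mathcal K$, then*

$$\sup_{\mathcal K}g\le\sup_{\partial\mathcal K}g+\frac{116\,LD^2}{s(Z)^2}.$$

*Proof.* We may assume that $a=\sup_{\mathcal K}g-\sup_{\partial\mathcal K}g>0$. Take $z_0\in\mathcal K$ and a dyadic martingale $M$ in $Z$.

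Put $z_k=z_0+M_k$ until the first index $k$, if any, for which one of $z_{k-1}\pm v_k$ lies outside $\mathcal K$. At that index replace $v_k$ by $tv_k$, where $t\in[0,1)$ is maximal subject to $z_{k-1}\pm tv_k\in\mathcal K$. Take all later increments to be zero.

One of the two points $z_{k-1}\pm tv_k$ lies on $\partial\mathcal K$. The event that the modification occurs at step $k$ is independent of $\zeta_k$, and a modification does occur if $M^*>D$. Hence $\mathbb P(z_n\in\partial\mathcal K)\ge\frac12\mathbb P(M^*>D)$. By semiconvexity,

$$g(z_0)-\frac L2\,\mathbb EQ^2\le\mathbb Eg(z_n)\le\sup_{\mathcal K}g-\frac a2\,\mathbb P(M^*>D).$$

Let $g(z_0)$ tend to $\sup_{\mathcal K}g$, and rescale $M$. For every dyadic martingale and every $\lambda>0$ we obtain

$$\lambda^2\,\mathbb P(M^*>\lambda)\le w^2\,\mathbb EQ^2,\qquad w=\sqrt{LD^2/a}. \tag{2.2}$$

Martingales with one step show that $w\ge1$.

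Set $\delta=1/(4w)$ and fix $\lambda>0$. Let $\nu$ be the first index with $\|M_\nu\|>\lambda$, or $\infty$ if there is none. Define a dyadic martingale $\widetilde M$ by keeping $v_k$ when $\nu<k$ and $\sum_{i\le k}\|v_i\|^2\le\delta^2\lambda^2$, and replacing it by $0$ otherwise. Then $\widetilde Q\le\delta\lambda$, and $\widetilde Q=0$ unless $M^*>\lambda$.

On the event $\{M^*>2\lambda,\ Q\le\delta\lambda\}$ we have $\|M_\nu\|\le(1+\delta)\lambda$, and therefore $\widetilde M^*>3\lambda/4$. Applying (2.2) to $\widetilde M$ gives

$$\mathbb P(M^*>2\lambda)\le\mathbb P(Q>\delta\lambda)+\tfrac19\,\mathbb P(M^*>\lambda).$$

Integration against $2\lambda\,d\lambda$ yields $(\frac14-\frac19)\,\mathbb E(M^*)^2\le16w^2\,\mathbb EQ^2$. By Lemma 2.1, $s(Z)^2\le116w^2$, which is the assertion. ∎

**LEMMA 2.3.** *Let $s$ be finite with $14\le s\le s(\mathcal X)$. Let $\rho>0$, and let $\mu:[0,\rho]\to[0,\infty)$ be nonincreasing. Let $P$ be a nonempty convex subset of a two-dimensional affine subspace of $\mathcal X$, and set*

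$$d(z)=\inf_{p\in P}\|p+z\|.$$

*Assume that $g$ is bounded above on $\{d\le\rho\}$. Assume also that, for each $r\in[0,\rho]$, it is $\mu(r)$-semiconvex on every convex subset of $\{r\le d\le\rho\}$. Then, with $A=1.2\cdot10^7$,*

$$\sup_{d\le\rho}g\le\sup_{d=\rho}g+\frac A{s^2}\int_0^\rho r\mu(r)\,dr.$$

*Proof.* The function $d$ is convex and continuous. Put $A_0=116\cdot6^2\cdot16^2$. We first show that

$$g(z)\le\sup_{d=r'}g+\frac{A_0}{s^2}\,r'^{\,2}\mu(r)\qquad\text{if }0\le r\le d(z)\le r'\le\rho. \tag{2.3}$$

By the Hahn–Banach theorem there is a functional $\xi$ with $\|\xi\|\le1$ and $\xi\ge d(z)$ on $P+z$. An Auerbach basis gives a projection $\Pi$ of norm at most $2$ onto the direction plane of the affine subspace. Set

$$Z=\ker\Pi\cap\ker\xi,\qquad\mathcal K=\{v\in Z:\ d(z+v)\le r'\}.$$

By Lemma 2.1, $s(Z)\ge s/16$. For $v\in Z$ we have $d(z+v)\ge\inf_{P+z}\xi\ge r$, so $g(z+\cdot)$ is $\mu(r)$-semiconvex on $\mathcal K$. For $v,v'\in\mathcal K$ and $p,p'\in P$,

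$$v-v'=(I-\Pi)\big((p+z+v)-(p'+z+v')\big).$$

Hence $\mathcal K$ has diameter at most $6r'$. Finally, $0\in\mathcal K$, and $d(z+v)=r'$ on the boundary of $\mathcal K$ in $Z$. Lemma 2.2 now gives (2.3).

Let $r_j=2^{-j}\rho$. If $d(z)>0$, apply (2.3) successively with $(r,r')=(r_{j+1},r_j)$, lowering $j$ to $0$. The total error is at most

$$\frac{A_0}{s^2}\sum_{j\ge0}r_j^2\mu(r_{j+1})\le\frac{32A_0}{3s^2}\sum_{j\ge0}\int_{r_{j+2}}^{r_{j+1}}r\mu(r)\,dr\le\frac A{s^2}\int_0^\rho r\mu(r)\,dr.$$

If $d(z)=0$, begin with the additional step $(r,r')=(0,r_J)$. Its error tends to $0$ as $J\to\infty$. ∎

From now on $C=6\cdot10^8$. We have not tried to reduce this value.

**THEOREM 2.4.** *Let $\omega$ be nonincreasing, $F$ admissible and $s=s(\mathcal X)$. If $\rho>0$ and $(1+2/s)\rho<R$, then for all $x,y\in\mathcal D$,*

$$\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\omega(\rho)\|y-x\|+\frac C{4s}\int_0^\rho\omega(r)\,dr. \tag{2.4}$$

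*Proof.* We prove (2.4) for every finite $s\in[1,s(\mathcal X)]$ with $(1+2/s)\rho<R$. The case $s(\mathcal X)=\infty$ then follows by letting $s\to\infty$. Write

$$W=\int_0^\rho\omega(r)\,dr,\qquad V(a)=\int_0^ar\omega(r)\,dr,\qquad\tau=\rho/s,$$

so that $\rho+2\tau<R$.

On the parts of $[x,y]$ outside $\overline U(0,\rho)$, the derivative $F'$ is $\omega(\rho)$-Lipschitz. So we may assume that $\|x\|,\|y\|\le\rho$ and $x\ne y$. A line meets a ball of radius $r$ in a set of length at most $2r$. Integrating over the level sets of $\omega$, we deduce from $(\mathcal H_2)$ that $\|F'(y)-F'(x)\|\le2W$. This settles the case $s<14$.

Let $s\ge14$. Then $\dim\mathcal X\ge4$ by Lemma 2.1. Fix a unit vector $e$ and a unit functional $\ell$, and put

$$f=\ell\circ F,\qquad u_t(z)=\frac{f(z+te)-f(z)}t.$$

If the parallelogram $z+[0,1]v+[0,1]v'$ lies in $\{r\le\|\cdot\|<R\}$, then $(\mathcal H_2)$ gives

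$$|f(z+v+v')-f(z+v)-f(z+v')+f(z)|\le\omega(r)\|v\|\,\|v'\|. \tag{2.5}$$

*Step 1: $u_\tau$ approximates the derivative.* Let $0<t\le\tau/2$, and set

$$P=[x,x+2te],\qquad g(z)=f(x+z+2te)-2f(x+z+te)+f(x+z).$$

Let $d$ be as in Lemma 2.3. If $d(z)\le st$, then $P+z\subseteq\overline U(0,st+2t)\subseteq\overline U(0,\rho)$. By (2.5), the functions $\pm g$ are bounded on $\{d\le st\}$, and are $4\omega(r)$-semiconvex on convex subsets of $\{r\le d\le st\}$. Moreover $|g|\le\omega(st)t^2$ where $d=st$.

If $d(0)\le st$, Lemma 2.3 with radius $st$ gives

$$|g(0)|\le\omega(st)t^2+\frac{4A}{s^2}V(st)\le\frac{4A+2}{s^2}V(st).$$

If $d(0)>st$, the same bound follows directly from (2.5).

Now $u_{2t}(x)-u_t(x)=g(0)/(2t)$. Sum this over $t=2^{-j}\tau$, $j\ge1$, and write $r_j=2^{-j}\rho$. Since $\sum_{r_j\ge r}1/r_j\le2/r$, we obtain

$$|u_\tau(x)-f'(x)e|\le\frac{2A+1}s\sum_{j\ge1}\frac{V(r_j)}{r_j}\le\frac{4A+2}s\,W. \tag{2.6}$$

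The same estimate holds at $y$.

*Step 2: the increment of $u_\tau$.* Let $h=(y-x)/\|y-x\|$. For $z\in\mathcal X$, let $G(z)$ be the supremum of $0$ and of all the numbers

$$u_\tau(z+\beta h)-u_\tau(z+\alpha h)-\omega(\rho)(\beta-\alpha), \tag{2.7}$$

where $\alpha\le\beta$ and $[z+\alpha h,z+\beta h]\subseteq U(0,R-\tau)$.

The expression (2.7) is additive under subdivision of the segment. By (2.5), pieces outside $B=\overline U(0,\rho+\tau)$ contribute nonpositively. So $G$ does not change if only segments in $B$ are allowed. In particular $G$ is bounded.

Let $P$ now be a two-dimensional subspace containing $h$ and $e$, with the corresponding function $d$. By (2.5), $G=0$ where $d=\rho$.

Suppose that $0\le r\le\rho$, that $d\ge r$ on $[z-v,z+v]$, and that $\|v\|<R-\rho-2\tau$. The translates by $\pm v$ of a segment in $B$ lie in $U(0,R-\tau)$, so they compete in $G(z\pm v)$. Apart from a constant, (2.7) combines four values of $f$ on $z+P$ with coefficients $\pm1/\tau$. Applying (2.5) to each of them, and using $G\ge0$, we get

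$$G(z+v)+G(z-v)-2G(z)\ge-\frac{4\omega(r)}\tau\|v\|^2.$$

The restriction on $\|v\|$ can be dropped. Indeed, the second difference with step $v$ is the sum of those with step $v/n$ at the points $z+iv/n$, $|i|<n$, with weights $n-|i|$, and these weights add up to $n^2$.

Thus Lemma 2.3 applies with $\mu=4\omega/\tau$. Since $d(x)\le\rho$ and $V(\rho)\le\rho W$,

$$u_\tau(y)-u_\tau(x)-\omega(\rho)\|y-x\|\le G(x)\le\frac{4A}{\tau s^2}V(\rho)\le\frac{4A}s\,W. \tag{2.8}$$

By (2.6) and (2.8),

$$(f'(y)-f'(x))e\le\omega(\rho)\|y-x\|+(12A+4)W/s.$$

As $12A+4\le C/4$, taking the supremum over $e$ and $\ell$ proves (2.4). ∎

We also need the classical majorization argument (cf. [4], [17]) in the following form.

**LEMMA 2.5.** *Let $F:U(0,R)\to\mathcal X$ be continuously differentiable, with $F'(0)=I$ and $\|F(0)\|\le\eta$. Let $\varepsilon\ge0$, and let $\mu\ge0$ be continuous and nondecreasing on $[0,R)$. Assume that*

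$$\varphi(t)=\eta-(1-2\varepsilon)t+\int_0^t(t-r)\mu(r)\,dr \tag{2.9}$$

*has a least zero $t^\star\in(0,R)$, and that*

$$\|F'(y)-F'(x)\|\le\varepsilon+\int_{\|x\|}^{\|x\|+\|y-x\|}\mu(r)\,dr\qquad\text{if }\|x\|+\|y-x\|\le t^\star.$$

*Then the sequence*

$$t_0=0,\qquad t_{n+1}=t_n+\frac{\varphi(t_n)}{\varepsilon-\varphi'(t_n)}$$

*is nondecreasing with limit $t^\star$. The iterates (1.2) from $x_0=0$ are well defined, stay in $\overline U(0,t^\star)$, and converge to a zero $x^\star$ of $F$, with*

$$\|x_n-x^\star\|\le t^\star-t_n. \tag{2.10}$$

*If moreover $q=\varepsilon+\int_0^{t^\star}\mu<1$ and $F'$ is $L$-Lipschitz on $\overline U(0,t^\star)$, then $x^\star$ is the only zero in that ball, and*

$$\|x_{n+1}-x^\star\|\le\frac L{2(1-q)}\|x_n-x^\star\|^2. \tag{2.11}$$

*Proof.* By convexity, $0<\varphi(t)\le-\varphi'(t)(t^\star-t)$ on $[0,t^\star)$. Hence $t_n\le t_{n+1}\le t^\star$. The value $t^\star$ can be reached only if $\varphi$ is affine just to its left, and then $\varphi'(t^\star)<0$. So all denominators are positive. They are at most $1$, whence $\varphi(t_n)\to0$ and $t_n\to t^\star$.

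Assume that $\|x_n\|\le t_n$ and $\|F(x_n)\|\le\varphi(t_n)$, as is true for $n=0$. The Banach lemma gives $\|F'(x_n)^{-1}\|\le(\varepsilon-\varphi'(t_n))^{-1}$. Thus $\|x_{n+1}-x_n\|\le\Delta:=t_{n+1}-t_n$, and

$$\|F(x_{n+1})\|\le\varepsilon\Delta+\int_0^\Delta\big(\varphi'(t_n+r)-\varphi'(t_n)\big)\,dr=\varphi(t_{n+1}).$$

This completes the induction, and convergence and (2.10) follow.

Finally, $\|I-F'\|\le q$ on $\overline U(0,t^\star)$. For $q<1$ this gives uniqueness, and (2.11) follows from

$$F'(x_n)(x_{n+1}-x^\star)=F(x^\star)-F(x_n)-F'(x_n)(x^\star-x_n).\qquad∎$$

We come to the main theorem. For nonincreasing $\omega$ we write $m=\inf\omega$, and extend $\omega$ by the value $m$ to $[R,\infty)$ if $R<\infty$.

**THEOREM 2.6.** *Let $\omega$ be nonincreasing and $s=s(\mathcal X)$.*

(a) *Assume that $2\eta<R$ and that, for some $\rho>0$ with $(1+2/s)\rho<R$,*

$$2\omega(\rho)\eta+\frac Cs\int_0^\rho\omega(r)\,dr<1. \tag{2.12}$$

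*Then for every admissible $F$, Newton's method is well defined, stays in $\overline U(x_0,2\eta)$, and converges quadratically to a solution of (1.1). The bounds (2.10) and (2.11) hold with*

$$\mu\equiv\omega(\rho),\qquad\varepsilon=\frac C{4s}\int_0^\rho\omega(r)\,dr,\qquad L=\omega(0).$$

(b) *Assume that $s<\infty$ and*

$$2m\eta+\frac1{26s}\int_0^{s\eta}(\omega(r)-m)\,dr>1. \tag{2.13}$$

*Then there is an operator $F:\mathcal X\to\mathcal X$, admissible on the whole space, that has no zero.*

*Proof.* (a) With the stated $\mu$ and $\varepsilon$,

$$\varphi(2\eta)=\eta\,(2\omega(\rho)\eta+4\varepsilon-1)<0.$$

Hence $t^\star<2\eta$ and $q\le\varepsilon+2\omega(\rho)\eta<1$. Theorem 2.4 supplies the remaining hypothesis of Lemma 2.5.

(b) Let $N=|\cdot|^2$, with $|\cdot|$ as in (1.4). If $\xi$ is a subgradient of $N$ at $x$, then

$$0\le N(x+v)-N(x)-\xi(v)\le N(x+v)+N(x-v)-2N(x)\le2s^2\|v\|^2.$$

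So $N$ is Fréchet differentiable. Since $|v|\le s\|v\|$, we have $\|N'(x)\|\le2s\sqrt{N(x)}$.

By (1.4), the function $t\mapsto N(x+tv)-s^2t^2\|v\|^2$ is concave. Therefore

$$0\le N(x+v)-N(x)-N'(x)v\le s^2\|v\|^2.$$

Expanding $N(y-v)$ about $x$ and about $y$ now gives $(N'(y)-N'(x))v\le s^2(\|y-x\|^2+\|v\|^2)$. Taking $\|v\|=\|y-x\|$, we see that $N'$ is $2s^2$-Lipschitz.

Put $b=(1-N)_+^3$. Then $\|b'\|\le6s(1-N)_+^2\sqrt N\le2s$. At each point, the local Lipschitz constant of $b'$ is at most

$$s^2\big(24N(1-N)_++6(1-N)_+^2\big)\le8s^2.$$

Choose $e$ and $\ell$ with $\|e\|=\|\ell\|=\ell(e)=1$, and define

$$\psi(x)=s^{-1}\sin(s\ell(x))\,b(x).$$

Then $\psi(0)=0$, $\psi'(0)=\ell$ and $|\psi|\le1/s$. The derivative $\psi'$ vanishes for $\|x\|\ge1$, and its Lipschitz constant is at most $s+4s+8s=13s$.

We superpose copies of $\psi$ at the scales $a_j=2^{-j}s\eta$. Set $\sigma_0=0$ and, for $j\ge1$,

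$$\sigma_j=\omega(a_j)-m,\qquad c_j=\frac{a_j(\sigma_j-\sigma_{j-1})}{13s}\ge0.$$

Summation by parts gives

$$\gamma:=\sum_{j=1}^Jc_j\ge\frac1{26s}\sum_{j=1}^Ja_j\sigma_j\ge\frac1{26s}\int_{a_J}^{s\eta}(\omega(r)-m)\,dr.$$

By (2.13) we can fix $J$ with $2m\eta+\gamma>1$. If $\gamma>1$, divide all the $c_j$ by $\gamma$. After this, either $\gamma=1$, or $0\le\gamma<1$ and $2m\eta>1-\gamma$. Define

$$F(x)=x-\Big(\eta+\frac m2\ell(x)^2+\gamma\ell(x)-\sum_{j=1}^Jc_ja_j\psi(x/a_j)\Big)e.$$

Then $F(0)=-\eta e$ and $F'(0)=I$. On a segment at distance $r$ from $0$, only the terms with $a_j>r$ in the sum contribute to $F'$. The Lipschitz constant of $F'$ on that segment is therefore at most

$$m+\sum_{1\le j\le J,\ a_j>r}(\sigma_j-\sigma_{j-1})\le\omega(r).$$

Thus $F$ is admissible.

A zero of $F$ must have the form $te$. Since $a_j|\psi|\le\eta/2$ for $j\ge1$, it would satisfy

$$\frac m2t^2-(1-\gamma)t+\eta\Big(1-\frac\gamma2\Big)\le0.$$

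This is impossible if $\gamma=1$. In the other case it is impossible because the discriminant $(1-\gamma)^2-2m\eta(1-\gamma/2)$ is negative. ∎

**COROLLARY 2.7.** *Let $\omega$ be nonincreasing and $s=s(\mathcal X)<\infty$.*

(a) *Assume that $R>(s+2)\eta$, and set*

$$H=\int_0^\eta\omega(sr)\,dr.$$

*If $H<1/(C+2)$, Newton's method converges quadratically for every admissible $F$. If $H>26$, some admissible $F$ has no zero. In particular, for $R=\infty$ the threshold is infinite if $\int_0^\infty\omega<s/(C+2)$, and finite if $\int_0^\infty\omega>26s$.*

(b) *Assume that $R<\infty$, that $\omega$ is Lipschitz and nonconstant, and that $mR\ge1$. There are constants $k_1,k_2>0$, depending only on $\omega$ and $R$, such that*

$$\frac{k_1}s\le\frac1{2m}-\eta^\star(\mathcal X,\omega)\le\frac{k_2}s.$$

*Proof.* (a) For $\rho=s\eta$ we have $\omega(\rho)\eta\le H$, so the left side of (2.12) is at most $(C+2)H$. The left side of (2.13) is at least $H/26$.

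(b) Let $\Lambda$ be a Lipschitz constant of $\omega$, and take $\rho=R/(1+3/s)$. Then $\omega(\rho)\le m+3\Lambda R/s$. For $\eta<1/(2m)$ we have $2\eta<R$, and the left side of (2.12) is at most

$$2m\eta+\frac1s\Big(\frac{3\Lambda R}m+C\int_0^R\omega(r)\,dr\Big).$$

This gives the upper bound.

For the lower bound, note that $E=\int_0^{1/(4m)}(\omega-m)>0$. Condition (2.13) holds whenever $\eta\ge1/(4m)$ and $2m\eta>1-E/(26s)$. So we may take $k_1=\min\{1/(4m),E/(52m)\}$. ∎

**REMARK 2.8.** The construction in Theorem 2.6(b) works for any pair $(|\cdot|,s)$ satisfying (1.4). If $N$ is $C^2$ away from $0$, then $F$ is $C^2$ everywhere, because the second derivative of $\sin(s\ell)(b-1)$ is $O(\|x\|)$ near $0$. This covers Hilbert spaces.

It also covers all finite-dimensional spaces. Average $N(Tx)$ against a smooth probability density on operators $T$ close to $I$, and renormalize. The result is smooth away from $0$ and satisfies (1.4) with a constant arbitrarily close to $s$. The strict inequality (2.13) is preserved.

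When $s(\mathcal X)=\infty$, the unspecified constants disappear and monotonicity is not needed. For a continuous $\omega$ let

$$\underline\omega(r)=\inf_{r\le t<R}\omega(t).$$

This is the largest nondecreasing minorant of $\omega$, and it is continuous.

**THEOREM 2.9.** *Let $s(\mathcal X)=\infty$, let $\omega:[0,R)\to[0,\infty)$ be continuous, and define $\varphi$ by (2.9) with $\varepsilon=0$ and $\mu=\underline\omega$.*

(a) *Every admissible $F$ satisfies $(\mathcal H_2)$ with $\underline\omega$ in place of $\omega$.*

(b) *If $\varphi$ has a least zero $t^\star\in(0,R)$, Newton's method converges to a solution for every admissible $F$, and (2.10) holds. If also $\varphi'(t^\star)<0$, then (2.11) holds with $L=\underline\omega(t^\star)$.*

(c) *Some admissible operator of class $C^2$ gives equality in (2.10) for all $n$ if $\varphi$ has a zero, and has no zero otherwise.*

*If instead $s(\mathcal X)<\infty$, then* (a) *and* (b) *fail for $R=\infty$, $\eta=1/(2m)$ and every nonconstant nonincreasing $\omega$ with infimum $m>0$.*

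*Proof.* (a) Let $\max\{\|x\|,\|y\|\}<\rho<R'<R$. On $U(0,R')$, condition $(\mathcal H_2)$ holds with the continuous nonincreasing function $r\mapsto\max_{[r,R']}\omega$. By Theorem 2.4,

$$\|F'(y)-F'(x)\|\le\|y-x\|\max_{[\rho,R']}\omega.$$

Let $R'$ decrease to $\rho$, and then take the infimum over $\rho$.

(b) By (a), in its integral form, Lemma 2.5 applies. Here $q=1+\varphi'(t^\star)$.

(c) With $\|e\|=\|\ell\|=\ell(e)=1$, put

$$F(x)=x-\big(\varphi(|\ell(x)|)+|\ell(x)|\big)e.$$

This operator is $C^2$, with $F(0)=-\eta e$, $F'(0)=I$ and $\|F''(x)\|=\underline\omega(|\ell(x)|)\le\omega(\|x\|)$. Its zeros are the points $te$ with $t>0$ and $\varphi(t)=0$. If there is one, then $x_n=t_ne$ for all $n$.

For the last assertion, note that $\underline\omega\equiv m$ and $\varphi(1/m)=0$, while (2.13) holds. So (b) fails by Theorem 2.6(b). Hence (a) fails too, since it implies (b). ∎

In Theorem 2.9 a local bound on $F''$ is available throughout the ball. In non-Asplund spaces, which include $C[a,b]$, $L^1[a,b]$ and $L^\infty[a,b]$, no interior bound is needed.

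**THEOREM 2.10.** *Assume that $\mathcal X$ is not an Asplund space. Let $R<\infty$, and let $F$ be twice Fréchet differentiable on a neighborhood of $B=\overline U(x_0,R)$ and satisfy $(\mathcal H_1)$. If*

$$\|F'(x_0)^{-1}F''(x)\|\le K\qquad\text{whenever }\|x-x_0\|=R,$$

*then the same bound holds on $B$. In particular, Newton's method converges to a solution if $2K\eta\le1$ and $2\eta<R$.*

*Proof.* By [5, Theorem I.5.3], $\mathcal X$ has an equivalent rough norm $|\cdot|$. That is, for some $\gamma>0$,

$$\limsup_{v\to0}\frac{|x+v|+|x-v|-2|x|}{\|v\|}\ge\gamma\qquad\text{for all }x\in\mathcal X. \tag{2.14}$$

After scaling, $|\cdot|\le\|\cdot\|/4$.

Suppose that the bound fails at an interior point $a$. Choose $K'>K$, unit vectors $h,k$ and a unit functional $\ell$ such that $u(x)=\ell(F'(x)k)$ satisfies $u'(a)h>K'$. The set

$$\Sigma=\{(x,t):\ t\ge0,\ x\in B,\ x+th\in B\}$$

is complete in the metric $\|x-x'\|+|t-t'|$. On it define

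$$w(x,t)=u(x+th)-u(x)-K't,\qquad\Phi(x,t)=\Lambda\arctan w(x,t)-t+|x|.$$

Since $w(a,t)>0$ for small $t>0$, we can fix $\Lambda>0$ with $\sup\Phi>R/4$. Let $0<\theta<\min\{1/4,\gamma/2\}$. The function $\Phi$ is continuous and bounded above. So Ekeland's principle [7] gives $p=(x,t)\in\Sigma$ with $\Phi(p)>R/4$ and

$$\Phi(p')\le\Phi(p)+\theta\operatorname{dist}(p,p')\qquad(p'\in\Sigma). \tag{2.15}$$

In particular $w(p)>0$, so $t>0$.

If $\|x+th\|=R$, take $p'=(x,t-\sigma)$. If $\|x\|=R$, take $p'=(x+\sigma h,t-\sigma)$. On the sphere we have $u'(\cdot)h\le K<K'$, so in either case $w(p')\ge w(p)$ for small $\sigma>0$. Then $\Phi(p')\ge\Phi(p)+3\sigma/4$, whereas $\operatorname{dist}(p,p')\le2\sigma$. This contradicts (2.15).

Hence $x$ and $x+th$ are interior points. Add the inequalities (2.15) for $p'=(x\pm v,t)$. As $w$ is Fréchet differentiable in $x$,

$$|x+v|+|x-v|-2|x|\le2\theta\|v\|+o(\|v\|),$$

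contrary to (2.14). This proves the bound on $B$. Convergence follows from Lemma 2.5 with $\varepsilon=0$ and $\mu\equiv K$. ∎

**REMARK 2.11.** To compare with earlier work, let $R=\infty$ and let $\omega$ be nonincreasing. A criterion in terms of $\eta$ and $\omega$ alone, valid in all Banach spaces, must be valid on the real line. By Theorem 2.6(b) and Remark 2.8, it must therefore require

$$2m\eta+\frac1{26}\int_0^\eta(\omega(r)-m)\,dr\le1.$$

This applies to the condition $2\omega(0)\eta\le1$ of [1], and to anything deduced from [8]. In contrast, every $\eta$ with $2m\eta<1$ satisfies (2.12) for some $\rho$ once $s(\mathcal X)$ is large enough, however large $\omega(0)$ is. For nonconstant $\omega$, no refinement of majorizing sequences that ignores the space can give this range.

## 3. Applications

**EXAMPLE 3.1.** We compute $s$ for the usual spaces. By (2.1), it does not increase on passing to a subspace, and an isomorphism changes it by at most its distortion.

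For $1\le p\le2$ we have $s(\ell_p^n)=n^{1/p-1/2}$. The lower bound comes from the martingale $\sum\zeta_ie_i$, and the upper bound from the norm $n^{1/p-1/2}\|\cdot\|_2$.

For $2\le p<\infty$, the norm of $L^p$ satisfies (1.4) with $s=\sqrt{p-1}$ [14, Proposition 2.1]. Use this norm on $\ell_\infty^n$ with $p=2\ln n$, and recall that $\ell_1^k$ embeds isometrically in $\ell_\infty^{2^k}$. We obtain

$$\sqrt{\lfloor\log_2n\rfloor}\le s(\ell_\infty^n)\le\sqrt{2\mathrm e\ln n}\qquad(n\ge3).$$

For $n=2^{\lfloor p\rfloor}$ the space $\ell_p^n$ is 2-isomorphic to $\ell_\infty^n$. Hence $s(L^p[a,b])$ has order $\sqrt p$ for $p\ge2$. Finally, $C[a,b]$ and $L^\infty[a,b]$ contain every $\ell_\infty^n$, and $L^p[a,b]$ contains every $\ell_p^n$. So $s=\infty$ for the first two spaces, and for $L^p[a,b]$ when $1\le p<2$.

Now take $R=\infty$ and $\omega(r)=K(1+r)^{-1/2}$ with $K>0$. This has the form of the decaying part of the bound in [1, Example 3.1]. Then $H=2K(\sqrt{1+s\eta}-1)/s$, that is,

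$$\eta=\frac HK+\frac{sH^2}{4K^2}.$$

Corollary 2.7(a) and Theorem 2.9 give the following thresholds, up to absolute factors.

| Space | $\eta^\star$ |
|---|---|
| Hilbert space | $K^{-1}+K^{-2}$ |
| $L^p[a,b]$, $2\le p<\infty$ | $K^{-1}+\sqrt p\,K^{-2}$ |
| $\ell_\infty^n$, $n\ge3$ | $K^{-1}+\sqrt{\log n}\,K^{-2}$ |
| $\ell_1^n$ | $K^{-1}+\sqrt n\,K^{-2}$ |
| $C[a,b]$, or $L^p[a,b]$ with $1\le p<2$ | $\infty$ |

In the last row every admissible operator is affine. The condition of [1] gives $1/(2K)$ in all rows.

For a profile as in Corollary 2.7(b), the threshold in $C[a,b]$ is exactly $1/(2m)$. The threshold for systems with $n$ unknowns in the max norm is smaller by an amount of order $(\log n)^{-1/2}$.

The operators in [1, Example 3.1] are defined on the cone $\mathcal C_+$ of strictly positive functions in $C[a,b]$, rather than on a ball. The maximum principle holds there too, for any choice of center.

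**PROPOSITION 3.2.** *Let $F:\mathcal C_+\to\mathcal Y$ be twice Fréchet differentiable. Assume that $\|F''(x)\|\le\omega(\|x-c\|)$ on $\mathcal C_+$, where $c\in C[a,b]$ and $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing. Then $\|F''\|\le\inf\omega$ on $\mathcal C_+$.*

*Proof.* Fix $x\in\mathcal C_+$, unit vectors $h,k$, a unit functional $\ell$, and $0<t<\frac12\min x$. For $z\ge0$ put

$$g(z)=\ell\big(F(x+z+th+tk)-F(x+z+th)-F(x+z+tk)+F(x+z)\big).$$

The derivative of $g$ is $4\omega(0)$-Lipschitz. Let $T>\|x-c\|+2t$ and $\theta=T/n$. Start from $z_0=0$ and $J_0=[a,b]$.

Given $z_j$ and an interval $J_j$, take infinitely many disjointly supported continuous functions $\phi_i$ with values in $[0,1]$, each equal to $1$ on a nondegenerate subinterval of $J_j$. Since $\sum_i|g'(z_j)\phi_i|\le\|g'(z_j)\|$, one of them, say $\phi$, satisfies $|g'(z_j)\phi|\le\theta$. Put $z_{j+1}=z_j+\theta\phi$, and let $J_{j+1}$ be the corresponding subinterval.

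Each step lowers $g$ by at most $(1+2\omega(0))\theta^2$, and $\|z_n\|=T$. Hence

$$g(0)\le t^2\omega(T-\|x-c\|-2t)+(1+2\omega(0))T^2/n.$$

Let $n\to\infty$ and then $T\to\infty$. Dividing by $t^2$ and letting $t\to0$ gives $\ell(F''(x)(h,k))\le\inf\omega$. ∎

**EXAMPLE 3.3.** Consider on $\mathcal C_+\subset C[0,1]$ the Hammerstein operator of [1],

$$F(x)(\sigma)=x(\sigma)-1-\int_0^1\mathcal G(\sigma,t)\Big(x(t)^{3/2}+\frac12x(t)^2\Big)\,dt,\qquad x_0\equiv1,$$

where $\mathcal G$ is the Dirichlet Green's kernel of $-d^2/dt^2$.

The second derivative of the scalar nonlinearity is decreasing, which suggests a decreasing $\omega$. By Proposition 3.2, no such bound on $\mathcal C_+$ can say more than a constant one. In fact the bound [1, (3.14)] fails, since $F''(x)$ is unbounded as $x$ runs through positive constants tending to $0$.

The convergence asserted in [1] is nevertheless correct. We have $\max_\sigma\int_0^1\mathcal G(\sigma,t)\,dt=1/8$ and $\|F'(x_0)^{-1}\|\le16/11$, so we may take $\eta=3/11$. On $U(x_0,3/5)$ every function exceeds $2/5$, and therefore

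$$\|F'(x_0)^{-1}F''(x)\|\le\frac2{11}\Big(\frac34\sqrt{\frac52}+1\Big)<0.4.$$

Since $2\eta<3/5$ and $2\cdot0.4\cdot\eta<1$, Lemma 2.5 with $\varepsilon=0$ and $\mu\equiv0.4$ gives quadratic convergence.

## Conclusion

Under a nonincreasing ω-condition, the convergence threshold of Newton's method depends on the space through its 2-smoothness constant $s$. For finite $s$ and a large enough ball, the effective profile is $\omega(sr)$, up to absolute constants. For $s=\infty$ and any continuous $\omega$, the effective profile is exactly the largest nondecreasing minorant of $\omega$. In $C[a,b]$, a nonincreasing bound is thus equivalent to Kantorovich's bound with the smallest value of $\omega$.
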